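\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Th}{\mathrm{Th}}

\begin{document}

\title{A Short Proof of the Threshold Policy for the Energy-Delay Tradeoff in Single-Channel Opportunistic Spectrum Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secondary user of a licensed channel can stay inactive, pay to sense the channel, or fall back on a more expensive dedicated link. Habachi, Hayel and El-Azouzi modeled this choice as a Partially Observable Markov Decision Process with a delay penalty and an average reward. Their main theorem, for a single channel, says that the user should stay inactive exactly when its belief that the channel is idle is at most a threshold, which solves an explicit fixed-point equation. We give a short proof under their assumptions. It consists of one backward induction and a comparison of the actions at the beliefs $0$ and $1$. It needs no monotonicity in the belief, treats positively and negatively correlated channels together, and shows that the equation has a unique solution. The printed statement requires a correction at the single belief $0$, which we determine exactly. An example shows that this correction is necessary, and that an inequality used in the original proof can fail.
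\end{abstract}

\section{Introduction}

In a cognitive radio network, a secondary user (SU) may transmit on a licensed channel while the primary user is silent. Finding such a slot costs sensing energy, and postponing the search delays the packet. In \cite{HHE}, Habachi, Hayel and El-Azouzi studied this tradeoff for an SU that can also buy a dedicated link, and formulated it as a Partially Observable Markov Decision Process (POMDP). Their main result \cite[Proposition 4]{HHE} states that, for one licensed channel, the decision to sense is governed by a belief threshold. It also gives an equation for that threshold. Throughout, our numbering and comments refer to the arXiv version of \cite{HHE}.

The argument in \cite{HHE} rests on five preliminary results, each with its own induction. They concern the belief update, the convexity of the value function, its monotonicity in the delay, a comparison of the two links, and monotonicity in the belief. A case analysis then concludes by means of a lower bound on the optimal average reward. That bound can fail, as Section~\ref{sec:num} shows. The argument is written for positively correlated channels, and the opposite case is asserted to be similar.

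Threshold policies are known for several neighboring models. In \cite{CZS}, Chen, Zhao and Swami obtained them for an SU with a finite battery. In \cite{YBS} and \cite{Wang}, the authors obtained them for the age of information over a positively correlated channel. Both of these works establish monotonicity in the belief for a discounted problem and then let the discount vanish. The closest argument to ours is that of Liu and Zhao \cite[Lemma 2]{LZ}, for a discounted model without delay or dedicated link. They observed that the value of sensing is affine and the value of resting is convex, so that it suffices to compare the two at the endpoints. We borrow this idea, and also the classical convexity induction \cite{SS}, which \cite{HHE} uses as well.

These ideas alone do not give the equation for the threshold. For that, one must know that both sensing actions have positive slope in the belief, and the longest proofs of \cite{HHE} serve this purpose. The contributions of this paper are the following:
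\begin{itemize}
\item We show that the endpoint comparison also gives the signs of the two slopes, in a few lines and without induction (Lemma~\ref{lem:slope}).
\item We deduce the threshold theorem and the uniqueness of the solution of its equation, for either sign of the channel correlation (Theorem~\ref{thm:main}). The assumptions are those of \cite{HHE}, and the statement is corrected at the belief $0$. The whole proof is in Appendices~\ref{ap:reg} to~\ref{ap:main}, and it relies on no cited result.
\item For completeness, we prove that the optimality equation is solvable and that the threshold policy maximizes the average reward, provided the channel is neither constant nor strictly alternating (Proposition~\ref{prop:exist}). In \cite{HHE} this background is taken from the literature.
\end{itemize}

Section~\ref{sec:model} recalls the model and Section~\ref{sec:pomdp} its optimality equation. Section~\ref{sec:thr} states the threshold theorem. Section~\ref{sec:num} solves an example exactly, and Section~\ref{sec:concl} concludes.

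\section{Cognitive radio network model}\label{sec:model}

There is one licensed channel, whose state is a two-state Markov chain. It is idle in the next slot with probability $\alpha$ if it is idle now, and with probability $\beta$ if it is busy now. We impose no order on $\alpha,\beta\in[0,1]$.

The SU always holds one packet, and delivering it earns $\Phi$. Sensing is perfect and costs $c_s$. A transmission costs $P_p$ on the licensed channel and $P_{3G}$ on the dedicated link. A packet of delay $l$ that is not sent in the current slot incurs a penalty $f(l)$.\footnote{This is the convention of the action-value functions and thresholds of \cite{HHE}. The display of the instantaneous reward in that paper also charges $f(l)$ in the slot of transmission.} The net reward of a licensed transmission is
\[
r=\Phi-c_s-P_p .
\]

\begin{assumption}\label{as:cost}
The penalty $f$ is nondecreasing, $c_s\ge0$, $P_{3G}>P_p$ and $r+f(1)>0$.
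\end{assumption}

This assumption is in force throughout. It makes a licensed transmission strictly better than any other outcome of a slot. It follows from the hypotheses used in \cite[Section III and Appendix C]{HHE}, where $f$ is positive and increasing, $c_s>0$, $P_{3G}>P_p$ and $r\ge0$. It also covers the simulations of \cite{HHE}, where $f(1)=0$ and $r>0$.

\section{Partially Observable Markov Decision Process Framework}\label{sec:pomdp}

\subsubsection{State}
The state is $(\lambda,l)$. The belief $\lambda\in[0,1]$ is the conditional probability that the channel is idle. The delay $l\ge1$ returns to $1$ after a transmission and otherwise grows by one.

\subsubsection{Action}
Action $0$ is to wait without sensing. Under actions $1$ and $2$ the SU senses, and transmits if the channel is idle. If the channel is busy, action $1$ keeps the packet and action $2$ sends it on the dedicated link.

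\subsubsection{Observation and belief}
The next belief is $\alpha$ after an idle observation and $\beta$ after a busy one. After action $0$ it is
\[
\Omega(\lambda)=\beta+(\alpha-\beta)\lambda .
\]

\subsubsection{Optimality equation}
As in \cite{HHE}, the average reward $g$ and the value function $V$ satisfy
\begin{equation}\label{eq:oe}
g+V(\lambda,l)=\max_{a\in\{0,1,2\}}Q_a(\lambda,l),
\end{equation}
where
\begin{align*}
Q_0(\lambda,l)={}&-f(l)+V(\Omega(\lambda),l+1),\\
Q_1(\lambda,l)={}&-c_s+\lambda\,[\Phi-P_p+V(\alpha,1)]\\
&+(1-\lambda)[-f(l)+V(\beta,l+1)],\\
Q_2(\lambda,l)={}&-c_s+\lambda\,[\Phi-P_p+V(\alpha,1)]\\
&+(1-\lambda)[\Phi-P_{3G}+V(\beta,1)].
\end{align*}
An action is \emph{optimal} if it attains the maximum in \eqref{eq:oe}. The remaining hypothesis of \cite{HHE} is that a sufficiently old packet is always sent.

\begin{assumption}\label{as:deadline}
There is a delay $l^*$ such that $g+V(\lambda,l)=Q_2(\lambda,l)$ for all $\lambda$ and all $l\ge l^*$.
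\end{assumption}

\begin{remark}
In \cite{HHE} this identity is imposed at $l=l^*$, and larger delays are never reached. Our formulation loses nothing. Suppose that \eqref{eq:oe} holds for $l<l^*$ and that the identity holds at $l^*$. Set $V(\cdot,l)=V(\cdot,l^*)$ for $l>l^*$, and replace $f(l)$ by a large constant for $l\ge l^*$. Then \eqref{eq:oe} and both assumptions hold, and no $Q_a(\cdot,l)$ with $l<l^*$ has changed.
\end{remark}

We call a function $V$ \emph{regular} if it is continuous and convex in $\lambda$ and nonincreasing in $l$. Assumption~\ref{as:deadline} is used only in the next lemma.

\begin{lemma}\label{lem:reg}
Every solution of \eqref{eq:oe} that satisfies Assumption~\ref{as:deadline} is regular.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:reg}.
\end{IEEEproof}

At the beliefs $0$ and $1$, sensing reveals nothing, so all three actions lead to the same next belief. This makes them easy to compare.

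\begin{lemma}\label{lem:ends}
For every regular function $V$ and every $l$,
\begin{gather}
Q_0(1,l)<Q_1(1,l)=Q_2(1,l)=r+V(\alpha,1),\label{eq:one}\\
\max_a Q_a(0,l)<r+V(\beta,1).\label{eq:zero}
\end{gather}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:ends}.
\end{IEEEproof}

\section{Optimal Threshold policy for single channel}\label{sec:thr}

The functions $Q_1(\cdot,l)$ and $Q_2(\cdot,l)$ are affine, with slopes
\begin{align*}
d_1(l)&=f(l)+\Phi-P_p+V(\alpha,1)-V(\beta,l+1),\\
d_2(l)&=P_{3G}-P_p+V(\alpha,1)-V(\beta,1).
\end{align*}

\begin{lemma}\label{lem:slope}
For every regular solution of \eqref{eq:oe} and every $l$, we have $d_1(l)>0$ and $d_2(l)>0$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:slope}.
\end{IEEEproof}

The two threshold functions of \cite{HHE} are therefore well defined:
{\small
\begin{align*}
\Th_1(\lambda,l)&=\frac{V(\Omega(\lambda),l+1)-V(\beta,l+1)+c_s}{d_1(l)},\\
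\Th_2(\lambda,l)&=\frac{V(\Omega(\lambda),l+1)-V(\beta,1)+c_s-f(l)-\Phi+P_{3G}}{d_2(l)}.
\end{align*}}%
We can now state the main result, which is \cite[Proposition 4]{HHE}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:cost} hold. Let $(g,V)$ be a solution of \eqref{eq:oe} that satisfies Assumption~\ref{as:deadline} or, more generally, any regular solution. For every delay $l$, the equation
\begin{equation}\label{eq:thr}
\lambda^*=\max\bigl(0,\min\{\Th_1(\lambda^*,l),\Th_2(\lambda^*,l)\}\bigr)
\end{equation}
has exactly one solution $\lambda^*$ in $[0,1]$, and $\lambda^*<1$. Moreover:
\begin{enumerate}
\item For $\lambda\in(0,1]$, waiting is optimal at $(\lambda,l)$ if and only if $\lambda\le\lambda^*$.
\item At $\lambda=0$, waiting is optimal unless $\Th_2(0,l)<0$. In that case $\lambda^*=0$ and waiting is optimal at no belief.
\item For $\lambda<\lambda^*$, waiting is the only optimal action.
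\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:main}.
\end{IEEEproof}

The statement in \cite{HHE} omits the exception in item 2. Read literally, it makes waiting optimal at $\lambda=0$ for every delay, which is false (see Section~\ref{sec:num}).

The other features of the policy follow at once.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item For $\lambda<1$, action $2$ is at least as good as action $1$ if and only if
\[
-f(l)-\Phi+P_{3G}+V(\beta,l+1)-V(\beta,1)\le0 .
\]
This holds whenever $-f(l)\le\Phi-P_{3G}$. If it holds at one delay, it holds at all larger delays.
\item Let $\pi=\Omega(\pi)$ be the stationary probability of the idle state. If $g>-f(l)$, then waiting is not optimal at $(\lambda,l)$ for any $\lambda\ge\pi$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{ap:cor}.
\end{IEEEproof}

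Item 1 corresponds to Proposition 6 and Corollary 1 of \cite{HHE}; the inequality in that proposition is printed in the opposite direction. Item 2 corresponds to Proposition 5 of \cite{HHE}, where $g>-f(l)$ is claimed to hold always. The next section shows that this hypothesis cannot be dropped.

Like the original, Theorem~\ref{thm:main} starts from a solution of \eqref{eq:oe}. The following result supplies one and connects it to the average reward. It is not needed in the proof of the theorem.

\begin{proposition}\label{prop:exist}
Let Assumption~\ref{as:cost} hold.
\begin{enumerate}
\item If $(g,V)$ is a regular solution of \eqref{eq:oe}, then a policy that always takes an optimal action has expected average reward $g$, and no policy does better.
\item If $|\alpha-\beta|<1$, then \eqref{eq:oe} has a regular solution.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{ap:exist}.
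\end{IEEEproof}

Thus, when $|\alpha-\beta|<1$, a threshold policy maximizes the average reward even without Assumption~\ref{as:deadline}.

\section{Numerical Illustration}\label{sec:num}

Take $\alpha=\beta=1/2$, $\Phi=8$, $c_s=6$, $P_p=1$, $P_{3G}=9$ and $f(l)=l^3$, so that $r=1$. Put $g=-2$ and
\[
V(\lambda,1)=\max(0,8\lambda-5),\qquad V(\lambda,l)=8\lambda-5\quad(l\ge2).
\]
Then $V(1/2,1)=0$ and $V(1/2,l)=-1$ for $l\ge2$, which gives
\[
Q_0=-l^3-1,\quad Q_2=8\lambda-7,\quad Q_1=Q_2-(1-\lambda)l^3 .
\]
Hence \eqref{eq:oe} holds, and so do the hypotheses of \cite{HHE}, with $l^*=2$.

At $l=1$ we find $\Th_1=2/3$ and $\Th_2=5/8$, so $\lambda^*=5/8$. The SU therefore waits at some beliefs above $\pi=1/2$, contrary to \cite[Proposition 5]{HHE}. Also $g<-f(1)$, whereas the proof of the threshold theorem in \cite[Appendix E]{HHE} relies on $g>-f(l)$.

At $l=2$ we find $Q_0(0,2)=-9<-7=Q_2(0,2)$. Waiting is then not optimal even at $\lambda=0$, so the exception in Theorem~\ref{thm:main} does occur.

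\section{Conclusion and perspectives}\label{sec:concl}

For a single channel, the threshold theorem of \cite{HHE} follows from convexity in the belief, monotonicity in the delay, and the values of the actions at the two extreme beliefs. The argument uses perfect sensing, which makes the value of sensing affine, and it uses a one-dimensional belief. Sensing errors and several licensed channels are not covered here.

\appendix

\subsection{Proof of Lemma \ref{lem:reg}}\label{ap:reg}
Suppose that $V(\cdot,l+1)$ is continuous, convex and at least $V(\cdot,l+2)$. Since $\Omega$ is affine and $f$ is nondecreasing, each $Q_a(\cdot,l)$ is then continuous, convex and at least $Q_a(\cdot,l+1)$. These properties pass to the maximum over $a$. By \eqref{eq:oe}, $V(\cdot,l)$ is continuous, convex and at least $V(\cdot,l+1)$.

For all $l\ge l^*$, $V(\cdot,l)$ is one and the same affine function $Q_2-g$. Backward induction from $l^*$ proves the lemma.

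\subsection{Proof of Lemma \ref{lem:ends}}\label{ap:ends}
Since $-f(l)<r$ and $V(\cdot,l+1)\le V(\cdot,1)$, we have
\[
Q_0(\lambda,l)<r+V(\Omega(\lambda),1).
\]
As $\Omega(1)=\alpha$ and $\Omega(0)=\beta$, this gives both claims about $Q_0$. The equalities in \eqref{eq:one} hold by definition. Finally, $Q_1(0,l)=Q_0(0,l)-c_s$ and $Q_2(0,l)=r+V(\beta,1)-(P_{3G}-P_p)$, which completes \eqref{eq:zero}.

\subsection{Proof of Lemma \ref{lem:slope}}\label{ap:slope}
Let $a\in\{1,2\}$. Since $d_a(l)\ge d_a(1)$, it suffices to treat $l=1$. Write $v=V(\cdot,1)$ and suppose that $d_a(1)\le0$. By \eqref{eq:oe} and \eqref{eq:one}, for every $\lambda$,
\[
g+v(\lambda)\ge Q_a(\lambda,1)\ge Q_a(1,1)=g+v(1).
\]
So the convex function $v$ is minimal at its right endpoint, and is therefore nonincreasing. Now \eqref{eq:one} and \eqref{eq:zero} give, respectively,
\[
g=r+v(\alpha)-v(1)\ge r,\qquad g<r+v(\beta)-v(0)\le r .
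\]
This is a contradiction.\footnote{A lower bound of $g$ by $r$ also opens the proof by contradiction in \cite[Appendix C]{HHE}, where it feeds a further backward induction. The opposite bound, obtained at the belief $0$, makes that induction unnecessary.}

\subsection{Proof of Theorem \ref{thm:main}}\label{ap:main}
By Lemma~\ref{lem:reg}, $V$ is regular. Fix $l$, drop it from the notation, and put
\[
D=Q_0-\max(Q_1,Q_2).
\]
Waiting is optimal exactly where $D\ge0$, and it is the only optimal action where $D>0$.

By \eqref{eq:one}, the lines $Q_1$ and $Q_2$ meet at $\lambda=1$, so their maximum on $[0,1]$ is one of them. Hence $D$ is continuous and convex. Also $D(1)<0$, again by \eqref{eq:one}. Let $\lambda^*$ be the smallest belief at which $D\le0$; by continuity, $\lambda^*<1$. Then $D>0$ on $[0,\lambda^*)$ by definition, and $D<0$ on $(\lambda^*,1]$ by convexity. If $\lambda^*>0$, continuity gives $D(\lambda^*)=0$. This proves items 1 and 3 for this $\lambda^*$.

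It remains to identify $\lambda^*$. Subtracting $Q_a$ from $Q_0$ gives
\begin{equation}\label{eq:id}
Q_0(\lambda)-Q_a(\lambda)=d_a\,(\Th_a(\lambda)-\lambda),\qquad a=1,2 .
\end{equation}
By Lemma~\ref{lem:slope}, $\min\{\Th_1(\lambda),\Th_2(\lambda)\}-\lambda$ has the same sign as $D(\lambda)$. So a belief $\lambda>0$ solves \eqref{eq:thr} if and only if $D(\lambda)=0$, and the belief $0$ solves it if and only if $D(0)\le0$. By the signs of $D$ found above, $\lambda^*$ is the one and only solution.

Finally, $Q_0(0)-Q_1(0)=c_s\ge0$. By \eqref{eq:id}, $D(0)<0$ if and only if $\Th_2(0)<0$, and then $\lambda^*=0$ and $D<0$ on $[0,1]$. This is item 2.

\subsection{Proof of Corollary \ref{cor}}\label{ap:cor}
The difference $Q_1-Q_2$ equals $1-\lambda$ times the expression in item 1. That expression is nonincreasing in $l$ and is at most $-f(l)-\Phi+P_{3G}$, which proves item 1.

If $g>-f(l)$, then
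\[
Q_0(\pi,l)=-f(l)+V(\pi,l+1)<g+V(\pi,l).
\]
So waiting is not optimal at $\pi$. By Theorem~\ref{thm:main}, it is not optimal at any larger belief.

\subsection{Proof of Proposition \ref{prop:exist}}\label{ap:exist}
1) This is the standard verification argument. A regular solution is bounded, because $Q_2-g\le V(\cdot,l)\le V(\cdot,1)$. Let $x_t$, $a_t$ and $r_t$ be the state, action and reward in slot $t$. Under any policy,
\[
\mathbb E[r_t+V(x_{t+1})]=\mathbb E[Q_{a_t}(x_t)]\le g+\mathbb E[V(x_t)],
\]
with equality if $a_t$ is always optimal. Sum over $t\le n$, divide by $n$ and let $n\to\infty$.

2) Compactness arguments for the average reward equation of a POMDP go back at least to Platzman \cite{Platz}. We use the Schauder--Tychonoff theorem \cite{Tych}: a continuous map from a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point.

Put $\delta=P_{3G}-P_p$, $\rho=|\alpha-\beta|$ and $K=\delta/(1-\rho)$. Let $\mathcal K$ be the set of regular functions $V$ such that, for every $l$, $V(1,l)=0$ and $V(\cdot,l)$ is $K$-Lipschitz. This set is convex and contains $0$. It is closed in the product space $C[0,1]^{\mathbb N}$, and it is compact by the Arzel\`a--Ascoli theorem and a diagonal argument. For $V\in\mathcal K$, define
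\[
TV=\max_a Q_a-r-V(\alpha,1).
\]
The map $T$ is continuous, since $TV(\cdot,l)$ depends continuously on $V(\cdot,1)$ and $V(\cdot,l+1)$ alone.

We check that $TV\in\mathcal K$. It is regular by the argument on $\max_aQ_a$ in Appendix~\ref{ap:reg}, and $TV(1,l)=0$ by \eqref{eq:one}. The function $Q_0(\cdot,l)$ is $\rho K$-Lipschitz. The line $\max(Q_1,Q_2)$ has slope $\min(d_1,d_2)=V(\alpha,1)-V(\beta,1)+m$, where
\[
m=\min\{\delta,\ r+c_s+f(l)+V(\beta,1)-V(\beta,l+1)\}.
\]
Since $0<m\le\delta$, this slope has absolute value at most $\rho K+\delta=K$. So $TV(\cdot,l)$ is $K$-Lipschitz.

Hence $T$ has a fixed point $V\in\mathcal K$. It solves \eqref{eq:oe} with $g=r+V(\alpha,1)$.

\begin{thebibliography}{9}

\bibitem{HHE}
O. Habachi, Y. Hayel and R. El-Azouzi, ``Optimal energy-delay tradeoff for opportunistic spectrum access in cognitive radio networks,'' arXiv:1610.00044, 2016. Journal version: \emph{Telecommunication Systems}, vol. 67, no. 4, pp. 763--780, 2018.

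\bibitem{CZS}
Y. Chen, Q. Zhao and A. Swami, ``Distributed spectrum sensing and access in cognitive radio networks with energy constraint,'' \emph{IEEE Trans. Signal Processing}, vol. 57, no. 2, pp. 783--797, 2009.

\bibitem{YBS}
G. Yao, A. M. Bedewy and N. B. Shroff, ``Age-optimal low-power status update over time-correlated fading channel,'' arXiv:2012.02958, 2020.

\bibitem{Wang}
X. Wang, S. Gan, Y. Huang, X. Zhao, C. Xu and X. Chen, ``Partially observable restless bandits for age-optimal scheduling over Markov channels,'' arXiv:2605.21016, 2026.

\bibitem{LZ}
K. Liu and Q. Zhao, ``Indexability of restless bandit problems and optimality of Whittle's index for dynamic multichannel access,'' arXiv:0810.4658, 2008.

\bibitem{SS}
R. D. Smallwood and E. J. Sondik, ``The optimal control of partially observable Markov processes over a finite horizon,'' \emph{Operations Research}, vol. 21, no. 5, pp. 1071--1088, 1973.

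\bibitem{Platz}
L. K. Platzman, ``Optimal infinite-horizon undiscounted control of finite probabilistic systems,'' \emph{SIAM J. Control and Optimization}, vol. 18, no. 4, pp. 362--380, 1980.

\bibitem{Tych}
A. Tychonoff, ``Ein Fixpunktsatz,'' \emph{Mathematische Annalen}, vol. 111, pp. 767--776, 1935.

\end{thebibliography}

\end{document}
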